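# The Regret of Countable-Armed Bandits up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In the countable-armed bandit of Kalvit and Zeevi, each new arm has mean $\mu_1$ with probability $\alpha$ and mean $\mu_2=\mu_1-\Delta$ otherwise, and none of these quantities is known. The optimal regret after $n$ plays is known to be of order $\log n$. We characterize exactly the non-decreasing functions $\phi(n)\sim\log n$ for which one policy can guarantee regret $\Delta\phi(n)/\mathrm{kl}(\mu_2,\mu_1)+O(1)$ on every instance. The optimal $\phi$ begins with $\log n+\frac32\log\log n$ for anytime policies, and with $\log n+\frac12\log\log n$ when the horizon is known. The two-armed bandit has the same leading term but admits a negative second term, so the countable-armed problem is strictly harder. Our upper bound holds in finite time for all rewards in $[0,1]$. Our lower bound holds for Bernoulli rewards and rests on an inequality relating the regret of any policy to its behavior when all arms are identical.

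## 1 Introduction

**Background and motivation.** A decision maker may face far more alternatives than she can try, while knowing that they fall into a few quality classes. Kalvit and Zeevi [8] introduced the *countable-armed bandit* (CAB) to model this situation. There are two types of arms, whose means differ by $\Delta$, and an unlimited reservoir in which a fraction $\alpha$ of the arms are of the better type. No finite set of arms is sure to contain an optimal one. A policy must therefore decide both which arm to play and when to look for others.

The main theorem of [8] (Theorem 3 there) gives an anytime policy, unaware of $\alpha$ and $\Delta$, with expected regret

$$\mathbb ER_n\le \frac{8\log n}{\Delta\beta_\Delta}+\Big(C_1+\frac{C_2}{\alpha}\Big)\frac{\Delta}{\beta_\Delta}.\tag{1}$$

Here $\beta_\Delta\le1$ is a boundary non-crossing probability that vanishes as $\Delta\to0$, and the reward supports must reach both ends of $[0,1]$. The authors prove that the order $\log n$ is optimal. They also suggest that the CAB problem is intrinsically harder than the two-armed problem.

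**Main contributions.** Let $\mathrm{kl}$ denote the Bernoulli Kullback–Leibler divergence. We give an anytime policy that satisfies, for all rewards in $[0,1]$,

$$\mathbb ER_n\le\frac{\Delta}{\mathrm{kl}(\mu_2,\mu_1)}\Big(\log n+\tfrac32\log\log n+2\log\log\log n\Big)+O(1).\tag{2}$$

The leading coefficient is at most $1/(2\Delta)$. For $\mu_1$ bounded away from $0$ and $1$, the constant term is $O(\log^2(2/\Delta)/(\alpha\Delta))$ (Theorem 3).

Our main result is a necessary and sufficient condition for a rate to be attainable *up to an additive constant* (Theorem 1). It shows that the coefficient $3/2$ in (2) is optimal, and that the coefficient $2$ can be replaced by $c$ exactly when $c>1$. It settles every further iterated-logarithm term in the same way. It also shows that knowing the horizon lowers $3/2$ to exactly $1/2$. Finally, the coefficient $3/2$ is forced on almost every Bernoulli instance (Theorem 2).

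**Relation to later work on the CAB model.** Kalvit and Zeevi [9] remove the support assumption behind (1), and remark that a horizon-dependent burn-in can remove $\beta_\Delta$ from the leading term. In [10] they obtain $O(\log n)$ regret for any known number of types, with the reservoir distribution entering only additively. For two types they also obtain $\tilde O(\sqrt n)$ worst-case regret. These results concern the order of the regret. The information-theoretic lower bounds of [8, 10] require regret to be monotone in the supply of optimal arms, which we do not assume.

**Relation to the finite-armed bandit model.** The coefficient in (2) is the Lai–Robbins constant [12] of a two-armed Bernoulli bandit. In finite-armed problems it can be attained with a *negative* second term of order $\log\log n$ [5, 6]. In the CAB problem that term must be positive. This confirms the separation suggested in [8], although it appears only at second order.

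**Relation to the infinite-armed bandit model.** With a continuum of types, regret is typically polynomial in $n$ [2]. If the optimal type has positive mass but the inferior means are unrestricted, logarithmic regret requires knowledge of $\alpha$ [4]. The pure-exploration version of our problem is the most biased coin problem [3, 7].

**Relation to sequential testing.** A term $\frac12\log\log$ is the classical cost of an unknown alternative in open-ended tests [13, 14]. It is related to Rissanen's redundancy bound [15], and our averaging over the inferior mean follows that tradition. Our algorithm borrows the epochs of discarded pairs from [8], mixture martingales from [16], a search over gap scales from [7], and randomized rounding of rewards from [1]. The new steps are a testing lower bound that remains valid when a policy may draw any number of arms of hidden type, and a recursion across instances that turns this bound into an exact criterion.

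**Organization of the paper.** §2 sets up the model. §3 states the characterization, the algorithm and its guarantee. §4 states the inequality behind the lower bounds. The main text contains proof sketches, and the appendices contain the full proofs.

## 2 Problem formulation

An *instance* has parameters $\alpha\in(0,1)$ and $0<\mu_2<\mu_1<1$. At each time the decision maker plays either an arm she has played before or a new one. A new arm is, independently of the past, *optimal* (mean $\mu_1$) with probability $\alpha$ and *inferior* (mean $\mu_2$) otherwise. Types are never observed.

Given the arms, rewards are independent, lie in $[0,1]$, and are identically distributed for each arm. Arms of one type may have different distributions. The *Bernoulli instance* $(\alpha,\mu_1,\mu_2)$ is the one with rewards in $\{0,1\}$, and $\mathbb E_{\alpha,\mu_1,\mu_2}$ denotes expectation under it.

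An *anytime policy* is a possibly randomized rule for choosing each action from the observed history. A *horizon-aware policy* is a sequence of such rules, one for each horizon $n$. Let $N_n$ be the number of plays of inferior arms up to time $n$. The regret is $R_n=\Delta N_n$, where $\Delta=\mu_1-\mu_2$.

**Definition 1 (Attainable rates).** A *rate* is a non-decreasing function $\phi:\mathbb N\to[1,\infty)$ with $\phi(n)/\log n\to1$. A policy *attains* $\phi$ on an instance if

$$\sup_{n\ge1}\Big\{\mathbb ER_n-\frac{\Delta}{\mathrm{kl}(\mu_2,\mu_1)}\,\phi(n)\Big\}<\infty .$$

The supremum may depend on the instance in any way.

**Other notation.** Logarithms are natural, $\log^{(k)}$ is the $k$-fold iterated logarithm, and

$$\mathrm{kl}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.$$

A non-negative sequence is *slow* if it is $O(\log^{(k)}n)$ for every fixed $k$. In particular, bounded sequences are slow. The number of distinct arms played up to time $t$ is $K_t$. The constants $c,C>0$ may change from line to line.

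## 3 Main results: The attainable rates in the CAB problem

We state the limits on performance first, and then the algorithm that meets them.

**Theorem 1 (Characterization of achievable performance).** *Let $\phi$ be a rate, and put $w(n)=\sqrt{\phi(n)}\,e^{-\phi(n)}$.*

*(i) Some anytime policy attains $\phi$ on every instance if and only if the sequence $\sum_{t\le n}w(t)$ is slow.*

*(ii) Some horizon-aware policy attains $\phi$ on every instance if and only if the sequence $n\,w(n)$ is slow.*

*Both conditions remain necessary if $\phi$ need only be attained on Bernoulli instances.*

**Remark.** Fix $k\ge3$ and suppose that, for large $n$,

$$\phi(n)=\log n+\tfrac32\log^{(2)}n+\sum_{i=3}^{k-1}\log^{(i)}n+c\log^{(k)}n .$$

The sum in (i) is bounded if $c>1$, and is at least of order $\log^{(k)}n$ if $c\le1$. So an anytime policy can attain $\phi$ exactly when $c>1$.

By (ii), a horizon-aware policy can attain $\log n+\frac12\log\log n$. It cannot attain this rate minus $c\log^{(k)}n$, for any $c>0$ and $k\ge2$.

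The next result shows that the obstruction is not confined to exceptional instances.

**Theorem 2 (Lower bound on almost every instance).** *Suppose an anytime policy has $\mathbb ER_n\le \Delta\log n/\mathrm{kl}(\mu_2,\mu_1)+O(\log\log n)$ on each Bernoulli instance. Then for every $\alpha\in(0,1)$ and Lebesgue-almost every $(\mu_1,\mu_2)$,*

$$\limsup_{n\to\infty}\frac{\mathrm{kl}(\mu_2,\mu_1)\,\mathbb E_{\alpha,\mu_1,\mu_2}N_n-\log n}{\log\log n}\ge\frac32 .$$

Theorems 1 and 2 are proved in Appendices A and B, using Theorems 3 and 4 below.

### 3.1 An optimal $\Delta$-agnostic algorithm for the CAB problem

The algorithm replaces each reward $X$ by a fresh Bernoulli$(X)$ bit. An arm of mean $\mu$ then produces i.i.d. Bernoulli$(\mu)$ bits, so it suffices to analyze Bernoulli instances.

Each epoch uses an ordered pair of arms, a *leader* and a *challenger*. Their current play counts are $s$ and $m$. The averages of their first $i$ bits are $\hat q_i$ and $\hat p_i$. The clock $t$ is global and is never reset.

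> **Algorithm 1: LC$(x)$.**
>
> **Input:** a threshold function $x:\mathbb N\times(0,1)\to[0,\infty)$, non-increasing in its second argument.
>
> **New epoch.** Take two new arms as leader and challenger, so that $s=m=0$. Draw an integer $k\ge1$ with probability proportional to $4^{-k}k^{-2}$, and set $\ell=4^k$.
>
> **At each time $t$,** apply the first rule whose condition holds.
>
> 1. *Forced play.* If $s<\max\{m+1,\ (m+1)^3/\ell^2\}$, play the leader.
> 2. *Certified play.* Let $\underline q=\hat q_s-\sqrt{2\log t/s}$. Play the leader if $m\ge1$, $\hat p_m<\underline q$, and
> $$m\,\mathrm{kl}(\hat p_m,\underline q)\ge x(t,\underline q)+\log(2\sqrt m).$$
> 3. *Challenge.* Play the challenger and update $m$. If now $m=8^j\ell$ for an integer $j\ge0$ and $\hat q_m-\hat p_m<2^{-k-j}$, discard both arms and start a new epoch.

**Mechanics of LC$(x)$.** Call an epoch *proper* if its leader is optimal and its challenger is inferior. The test in rule 3 eventually ends every other epoch. Its thresholds do not depend on $t$, so the cost of this search does not grow with the horizon.

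Rule 1 gives the leader about $m^3/\ell^2$ plays. These cost nothing in a proper epoch, and they make the uncertainty about $\mu_1$ contribute only a constant to the regret. Rule 2 therefore pays the penalty $\log\sqrt m$ for only one unknown mean.

Attach an infinite sequence of bits to each arm. Let $J$ be the least $j\ge0$ with $\hat q_{8^j\ell}-\hat p_{8^j\ell}<2^{-k-j}$, and let $J=\infty$ if there is none.

**Proposition 1 (Behavior of the discarding test).**

*(i) Given $k$ and the two types, $\mathbb P(J=j)\le\exp(-2^{j-5})$ for all $j\ge1$.*

*(ii) In an epoch that is not proper, $J<\infty$ almost surely.*

*(iii) $\beta:=\mathbb P(J=\infty\mid\text{proper})\ge c\,\Delta^2/\log^2(2/\Delta)$ for an absolute constant $c>0$.*

The proof is in Appendix C.

**Theorem 3 (Upper bound on the expected regret of LC$(x)$).** *Let $\bar\mu=(\mu_1+\mu_2)/2$ and*

$$\bar x_n=\max\Big\{1,\ \tfrac12\log n,\ \max_{t\le n}x(t,\bar\mu)\Big\}.$$

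*Let $(\kappa,h)$ be either $\big(\mathrm{kl}(\mu_2,\mu_1),\frac1{\mu_1(1-\mu_1)}\big)$ or $(2\Delta^2,4)$. There is an absolute constant $C$ such that, on every instance and for every $n$,*

$$\mathbb ER_n\le\frac\Delta\kappa\Big(\bar x_n+\tfrac12\log\bar x_n\Big)+\frac{C\log^2(2/\Delta)}{\Delta}\Big[h^2+\frac1\alpha\Big(1+\sum_{t\le n}e^{-x(t,\mu_2)}\Big)\Big].\tag{3}$$

**Proof sketch of Theorem 3.** By Proposition 1, some proper epoch is never discarded, and the forced plays and challenges in earlier epochs have bounded expected cost. An inferior leader is certified at time $t$ with probability at most $e^{-x(t,\mu_2)}+t^{-3}$. The first term of (3) counts plays of the final challenger. Conditioning on survival would bias its rewards, so we apply Wald's identity to the challengers of all proper epochs together. Appendix D has the details. $\square$

### 3.2 Calibrating the threshold

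Take $x(t,\cdot)=\log t+\log^{(2)}t+2\log^{(3)}t$ for $t\ge16$, and $x(t,\cdot)=0$ for smaller $t$. The sum in (3) is then bounded, and the first choice of $(\kappa,h)$ gives (2). The second choice shows that the same policy satisfies, for all instances and all $n\ge16$,

$$\mathbb ER_n\le\frac{\log n+\frac32\log^{(2)}n+2\log^{(3)}n}{2\Delta}+\frac{C\log^2(2/\Delta)}{\alpha\Delta}.\tag{4}$$

If $n$ is known, the choice $x\equiv\log n$ attains $\log n+\frac12\log\log n$.

The second argument of $x$ is needed only when the sequence in Theorem 1 is slow but unbounded. In (3), the cost of challenges depends on the threshold at $\bar\mu$, whereas the cost of errors depends on the threshold at $\mu_2<\bar\mu$. Lowering the threshold more for better leaders therefore gives a small net gain.

**Comparison with the two-armed bandit problem.** For two Bernoulli arms and a known horizon, Theorem 2 of [5] gives

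$$\mathbb ER_n\le\frac{\Delta}{\mathrm{kl}(\mu_2,\mu_1)}(\log n-\log\log n)+O(1).$$

By Theorem 1(ii), no CAB policy has this guarantee, even with $-\log\log n$ replaced by $c\log\log n$ for any $c<1/2$.

The difference lies in the instances that a policy must rule out. With two arms, the most confusing alternative makes the other arm only slightly better, so an error is cheap. In the CAB problem, the confusing alternative is that all arms drawn so far have mean $\mu_1$ and a better type has not yet appeared. Such an error costs a fixed amount on every play.

**Miscellaneous remarks.** **(i) The constant term.** Compare a Bernoulli instance with the law under which types are drawn as usual but every arm pays Bernoulli$(\mu_2)$. Under the latter, the expected fraction of plays of optimal-typed arms is $\alpha$. Its divergence from the true joint law of types and history is therefore $\alpha n\,\mathrm{kl}(\mu_2,\mu_1)$. Pinsker's inequality gives $\mathbb ER_n\ge\Delta n/2$ whenever $\alpha\le1/4$ and $n\le1/(8\alpha\,\mathrm{kl}(\mu_2,\mu_1))$. Hence, for means in $[1/4,3/4]$ and $\alpha\to0$, the last term of (4) is optimal up to the factor $\log^2(2/\Delta)$.

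**(ii) Limitations.** We treat two types, as does the main theorem of [8]. Our guarantees are sharp among those that depend on the rewards only through their means, but particular non-Bernoulli distributions may allow smaller regret. The constant $C$ in (3) is large, and we have not tried to reduce it.

## 4 Arbitrary policies and the zero gap problem

Run a policy on a reservoir in which *every* arm is Bernoulli$(q)$, and write $\mathbb E^0_q$ for the expectation. Define

$$z_t(q,\alpha)=\mathbb E^0_q\big[(1-\alpha)^{K_t}\big].$$

This is a polynomial in $q$ and is non-increasing in $\alpha$. On a Bernoulli instance $(\alpha,\mu_1,\mu_2)$, the event $\{N_t=t\}$ says that all $K_t$ arms played are inferior. Summing over histories gives $\mathbb P(N_t=t)=z_t(\mu_2,\alpha)$.

For any integer $L\ge0$ we have $(N_t-L)^+\ge\sum_{L<s\le t}\mathbf 1\{N_s=s\}$. Consequently,

$$\mathbb EN_t\ge t\,z_t(\mu_2,\alpha),\qquad \mathbb EN_t\ge\mathbb E[N_t\wedge L]+\sum_{L<s\le t}z_s(\mu_2,\alpha).\tag{5}$$

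Thus low regret on instances with *inferior* mean $q$ requires $z_t(q,\cdot)$ to be small. The next theorem shows what this costs on instances with *optimal* mean $q$.

**Theorem 4 (The cost of rejecting a zero gap).** *Let $q,\alpha\in(0,1)$ and $B\ge1$. Let $A\subset(0,q)$ be compact with Lebesgue measure $|A|>0$. Put*

$$\gamma=\alpha(1-\alpha)(q-\max A),\qquad \alpha'=\gamma^2/8.$$

*There are constants $C$ and $t_0$, depending only on $(q,\alpha,A,B)$, with the following property. Suppose $t\ge t_0$ and a policy satisfies*

$$z_t(q,\alpha')\le t^{-1/2}\quad\text{and}\quad \mathbb E_{\alpha,q,p}N_t\le B\log t\ \text{ for all }p\in A.$$

*Then for every integer $L\ge\log^2t$,*

$$\frac1{|A|}\int_A\mathrm{kl}(p,q)\,\mathbb E_{\alpha,q,p}[N_t\wedge L]\,dp\ \ge\ \log\frac{\sqrt{\log t}}{z_t(q,\alpha')}-C.\tag{6}$$

**Parsing Theorem 4.** The term $\log(1/z_t)$ is the evidence needed to reject the hypothesis that all arms have mean $q$. The factor $\sqrt{\log t}$ is the price of not knowing $p$. A policy might try to reduce $z_t$ by drawing many arms. However, each new arm has a hidden type, and this wastes a fixed amount of evidence. For $\alpha'=\gamma^2/8$ the waste outweighs the gain. It is essential that $\alpha'$ does not depend on $t$. The proof is in Appendix E.

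**Proof sketch of necessity in Theorem 1.** Suppose $\phi$ is attained. Then (5) and (6) give, roughly,

$$z_t(q,\cdot)\ge c\,w(t)\exp\Big(c\sum_{L<s\le t}z_s(p,\cdot)\Big)\qquad\text{for }p<q.$$

So errors at one mean force exponentially more errors at a larger mean. A chain of increasing means produces a tower of exponentials, of any fixed height, in $\sum_tw(t)$. By (5), each such tower must be $O(\log n)$. $\square$

## Appendix A. Proof of Theorem 1

Write $S(n)=\sum_{t\le n}w(t)$ in case (i), and $S(n)=nw(n)$ in case (ii).

### A.1 Necessity

Suppose a policy attains $\phi$ on all Bernoulli instances. For $n\ge2$ let $L=L_n=\lceil\log^2n\rceil$. We treat the two cases together with the following notation.

- In case (i), let $\mathcal T_n=\{L+1,\dots,n\}$ and $\sigma_{n,t}=\sum_{L<s\le t}w(s)$.
- In case (ii), let $\mathcal T_n=\{n\}$ and $\sigma_{n,n}=(n-L)w(n)$. All quantities associated with $n$ refer to the rule for horizon $n$.

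In both cases put $F_{n,t}(q,\alpha)=\sum_{L<s\le t}z_s(q,\alpha)$. Apply (5) to the instance $(\alpha,(1+q)/2,q)$. For fixed $(q,\alpha)$ this gives, uniformly over $n$ and $t\in\mathcal T_n$,

$$z_t(q,\alpha)=O(t^{-1}\log t),\qquad F_{n,n}(q,\alpha)=O(\log n).\tag{7}$$

Define $\psi_0=0$, $\psi_1(u)=u$, and $\psi_{k+1}=e^{\psi_k}$ for $k\ge1$. Induction on $k$, using $e^{v-1}\ge v$, gives

$$\psi_k(vu)\ge v\,\psi_k(u)\qquad(u,v\ge1,\ k\ge1).\tag{8}$$

**Claim.** For every $k\ge0$ and $q\in(0,1)$ there is an integer $j\ge2$ such that

$$F_{n,t}(q,1/j)\ge\psi_k(\sigma_{n,t}/j)\quad\text{whenever }n\ge j,\ t\in\mathcal T_n,\ \sigma_{n,t}\ge j.\tag{9}$$

The case $k=0$ is trivial. Assume the claim for $k$, and fix $q$. For integers $j\ge2$ and $B\ge1$, let $A_{j,B}$ be the set of $p\in[q/4,q/2]$ such that (9) holds with $p$ in place of $q$, and

$$\mathrm{kl}(p,q)\,\mathbb E_{1/j,q,p}N_t\le\phi(t)+B\quad\text{for all }n\ge2,\ t\in\mathcal T_n.$$

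Each of these conditions is closed in $p$, so $A_{j,B}$ is compact. The countably many sets $A_{j,B}$ cover $[q/4,q/2]$. Hence one of them, say $A$, has positive measure.

We apply Theorem 4 with this $A$ and $\alpha=1/j$. Its hypotheses hold for all large $n$ and all $t\in\mathcal T_n$, by (7) and because $\mathrm{kl}(p,q)$ is bounded away from zero on $A$. Combining (6) with (5) gives

$$\log\frac{\sqrt{\log t}}{z_t(q,\alpha')}\le\phi(t)+C-c\min_{p\in A}F_{n,t}(p,1/j).$$

Since $\phi(t)\sim\log t$, there are $c\in(0,1]$ and $n_0$ such that

$$z_t(q,\alpha')\ge c\,w(t)\,\Psi(\sigma_{n,t})\qquad(n\ge n_0,\ t\in\mathcal T_n).\tag{10}$$

Here $\Psi(u)=\exp(c\,\psi_k(u/j))$ for $u\ge j$, and $\Psi(u)=1$ for $u<j$. This function is non-decreasing.

Write $\sigma=\sigma_{n,t}$. In case (i), sum (10) over the times in $(L,t]$. The right side is then an upper Riemann sum for $c\int_0^\sigma\Psi$. In case (ii), $z_s$ is non-increasing in $s$, so $F_{n,n}\ge(n-L)z_n\ge c\,\sigma\Psi(\sigma)$. In both cases,

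$$F_{n,t}(q,\alpha')\ge\frac{c\,\sigma}2\,\Psi(\sigma/2).$$

Take an integer $j'\ge\max\{2j/c,\ 1/\alpha',\ n_0\}$, and suppose $\sigma\ge j'$. If $k=0$, the right side is at least $\sigma/j'$. If $k\ge1$, then by (8) it is at least

$$\exp\big(c\,\psi_k(\sigma/(2j))\big)\ge\exp\big(\psi_k(\sigma/j')\big)=\psi_{k+1}(\sigma/j').$$

Since $F_{n,t}(q,1/j')\ge F_{n,t}(q,\alpha')$, the claim holds for $k+1$.

The claim and (7) show that $\sigma_{n,n}=O(\log^{(k)}n)$ for every $k$. In case (ii) this finishes the proof, because $n-L_n\sim n$.

In case (i), $S(n)=\sigma_{n,n}+S(L_n)$. Since $w\le1$, we first get $S(n)=O(\log^2n)$. Applying this bound to $S(L_n)$ gives $S(n)=O(\log n)$. Finally, if $S(n)=O(\log^{(k)}n)$, then $S(L_n)=O(\log^{(k+1)}n)$, and hence $S(n)=O(\log^{(k+1)}n)$. So $S$ is slow. $\square$

### A.2 Sufficiency

Suppose $S$ is slow. Put $x_0=\phi-\frac12\log\phi$. This function is non-decreasing, and $e^{-x_0}=w$.

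Let $T(0)=1$ and $T(i+1)=e^{T(i)}$, and put $\lambda(t)=\max\{i:T(i)\le t\}$. For fixed $r$ and all large $t$,

$$S(t)\le\log^{(r+1)}t\le T(\lambda(t)-r).$$

Choose integers $0<i_1<i_2<\cdots$ such that this holds whenever $\lambda(t)\ge i_r$. Let $\rho(i)=\#\{r:i_r\le i\}$. Then $\rho(0)=0$, the increments of $\rho$ lie in $\{0,1\}$, and $\rho(i)\to\infty$. Define

$$H(t,p)=\big\lfloor\lambda(t)-(1-p)\rho(\lambda(t))\big\rfloor,\qquad g(t,p)=T(H(t,p)).$$

The function $H$ is non-negative and non-decreasing in both arguments. It rises by at most one when $\lambda(t)$ rises by one. Also, $S(n)\le g(n,p)$ for all large $n$.

Run LC$(x)$ with $x(t,p)=(x_0(t)-g(t,p))^+$ in case (i), and with $x(t,p)=(x_0(n)-g(n,p))^+$ in case (ii). Fix an instance and let $n$ be large. Since $ue^u\le\exp(e^u)$,

$$\sum_{t\le n}e^{-x(t,\mu_2)}\le S(n)\,e^{g(n,\mu_2)}\le T\big(H(n,\mu_2)+2\big).\tag{11}$$

Put $G_n=T(H(n,\bar\mu)-1)$, which is at most $\log\log n$ for large $n$. For $\sqrt n\le t\le n$ we have $\lambda(t)\ge\lambda(n)-1$, so $g(t,\bar\mu)\ge G_n$. For $t<\sqrt n$ we have $x_0(t)\le(\frac12+o(1))\log n$. In both cases, therefore, $\bar x_n\le x_0(n)-G_n\le\phi(n)$ for large $n$. It follows that

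$$\bar x_n+\tfrac12\log\bar x_n\le\phi(n)-G_n.\tag{12}$$

Finally,

$$H(n,\bar\mu)-H(n,\mu_2)\ge\tfrac\Delta2\,\rho(\lambda(n))-1\to\infty,$$

so the right side of (11) is $o(G_n)$. Substituting (11) and (12) into (3), with $\kappa=\mathrm{kl}(\mu_2,\mu_1)$, shows that $\phi$ is attained. $\square$

## Appendix B. Proof of Theorem 2

By (5), $z_t(q,\alpha')=O(t^{-1}\log t)$ for every fixed $(q,\alpha')$. So the first hypothesis of Theorem 4 always holds for large $t$.

Suppose the conclusion fails for some $\alpha$. Then there are $\varepsilon\in(0,1)$, a constant $B$, and a compact set of pairs $(q,p)$ with $0<p<q<1$, of positive area, on which

$$\mathrm{kl}(p,q)\,\mathbb E_{\alpha,q,p}N_t\le\log t+(\tfrac32-\varepsilon)\log\log t+B\qquad(t\ge3).$$

By Fubini's theorem, the values $q$ whose section has positive measure form a set of positive measure. For each such $q$, apply Theorem 4 to its section. This gives an integer $j\ge2$ with

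$$z_t(q,1/j)\ge\frac1{j\,t(\log t)^{1-\varepsilon}}\qquad(t\ge j).\tag{13}$$

By countable additivity we can fix $j$, a rational $r\in(0,1)$, an integer $B'$, and a compact set $A\subset(0,r)$ of positive measure, such that every $q\in A$ satisfies (13) and

$$\mathrm{kl}(q,r)\,\mathbb E_{1/j,r,q}N_t\le\log t+B'\log\log t\qquad(t\ge3).$$

Apply Theorem 4 again, now with optimal mean $r$, proportion $1/j$, the set $A$, time $n$ and $L=\lceil\log^2n\rceil$. The right side of (6) is at least $\log n-\frac12\log\log n-O(1)$. By (5) and (13), the left side is at most $\log n+B'\log\log n-c(\log n)^\varepsilon$. This is a contradiction for large $n$. $\square$

## Appendix C. Proof of Proposition 1

Condition on $k$ and the types. Let $d$ be the leader's mean minus the challenger's mean. Put $m_j=8^j4^k$, $\epsilon_j=2^{-k-j}$ and $D_j=\hat q_{m_j}-\hat p_{m_j}$. By Hoeffding's inequality, $\mathbb P(D_j-d\ge u)$ and $\mathbb P(D_j-d\le-u)$ are each at most $e^{-m_ju^2}$ for $u\ge0$.

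(i) The event $\{J=j\}$ requires both $D_{j-1}\ge2\epsilon_j$ and $D_j<\epsilon_j$. If $d\le3\epsilon_j/2$, the first inequality is a deviation of at least $\epsilon_j/2$. Otherwise the second is. So the probability is at most $\exp(-m_{j-1}\epsilon_j^2/4)=\exp(-2^{j-5})$.

(ii) Here $d\le0$, so $\mathbb P(J=\infty)\le\mathbb P(D_j\ge\epsilon_j)\le\exp(-2^j)$ for every $j$.

(iii) Let $k_*$ be the least integer with $2^{-k_*}\le\Delta/2$. In a proper epoch with $k=k_*$,

$$\mathbb P(J<\infty)\le\sum_{j\ge0}\exp(-m_j4^{-k_*})=\sum_{j\ge0}e^{-8^j}<\tfrac12 .$$

Moreover, $\mathbb P(k=k_*)\ge4^{-k_*}k_*^{-2}\ge c\,\Delta^2/\log^2(2/\Delta)$. $\square$

## Appendix D. Proof of Theorem 3

In this proof $C$ is absolute, $\bar x=\bar x_n$, and $\Lambda=\Delta^{-2}\log^2(2/\Delta)$. Lemmas 1–3 are stated in Appendix F.

Generate in advance the data of every epoch: its integer $k$, its two types and its two infinite bit sequences. These data are i.i.d. across epochs. Let $e^*$ be the first epoch with $J=\infty$. The algorithm never passes this epoch.

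By Proposition 1, $e^*$ is geometric with parameter $\alpha(1-\alpha)\beta$, and $1/\beta\le C\Lambda$. The event $\{e^*\ge e\}$ depends only on epochs before $e$. Hence, if $f_e$ is a fixed non-negative function of the data of epoch $e$,

$$\mathbb E\sum_{e\le e^*}f_e=\frac{\mathbb Ef_1}{\alpha(1-\alpha)\beta}.\tag{14}$$

Since $\mathbb E\ell\le C$, Proposition 1(i) also gives

$$\mathbb E\big[\ell\,512^J\,\mathbf 1\{J<\infty\}\ \big|\ \text{types}\big]\le C.\tag{15}$$

Every play of an inferior arm either occurs in an epoch with an inferior leader, or is a challenge in a proper epoch.

### D.1 Epochs with an inferior leader

Such an epoch has probability $1-\alpha$, and has $J<\infty$ almost surely. It contains at most $8^J\ell$ challenges and at most $512^J\ell$ forced plays. By (14) and (15), the expected total number of these plays is at most $C/(\alpha\beta)$.

Suppose an inferior leader receives a certified play at time $t$, and let $\mu\ge\mu_2$ be the challenger's mean. There are two possibilities.

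- If $\underline q>\mu_2$, then $\hat q_s>\mu_2+\sqrt{2\log t/s}$ for some $s\le t$.
- If $\underline q\le\mu_2$, then $\hat p_m<\underline q\le\mu$. By monotonicity, $m\,\mathrm{kl}(\hat p_m,\mu)\ge x(t,\mu_2)+\log(2\sqrt m)$ for some $m\ge1$.

Both conclusions are events determined by the data of the epoch. Given the types, the first has probability at most $t^{-3}$ by Hoeffding's inequality. The second has probability at most $e^{-x(t,\mu_2)}$ by Lemma 1. By (14), the expected number of plays up to time $n$ in epochs with an inferior leader is therefore at most

$$\frac{C\Lambda}\alpha\Big(1+\sum_{t\le n}e^{-x(t,\mu_2)}\Big).\tag{16}$$

### D.2 Challenges in proper epochs

Let $N$ count these plays up to time $n$. Write $N=N'+M$, where $M$ counts those in epoch $e^*$. Let $\ell^*$ be the value of $\ell$ in that epoch. Let $\mathcal B$ be the event that its leader has $\hat q_s<\mu_1-\sqrt{2\log n/s}$ for some $s\le n$.

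Apply (14) to functions that vanish outside proper epochs. With (15) and Hoeffding's inequality, this gives

$$\mathbb EN'+\mathbb E\ell^*+n\,\mathbb P(\mathcal B)\le C/\beta\le C\Lambda.\tag{17}$$

Let $Y_1,\dots,Y_N$ be the bits from these $N$ plays, in order. Extend the sequence by independent Bernoulli$(\mu_2)$ bits. Given the types, whether a play is counted is decided before its bit is seen. Thus $(Y_i)$ is i.i.d. Bernoulli$(\mu_2)$, and $\mathbb E\sum_{i\le N}(\mu_2-Y_i)=0$.

With $a$ and $b=h\Delta$ from Lemma 3, define

$$W_i=\kappa i+a\sum_{u\le i}(\mu_2-Y_u),\qquad\xi=\sup_{i\ge0}\,(W_i-2\kappa i).$$

By the preceding identity and Lemma 2,

$$\mathbb EW_N=\kappa\,\mathbb EN,\qquad\mathbb E\xi\le\frac{a^2\mu_2}{2\kappa}\le\frac{b^2}{2\kappa}.\tag{18}$$

We claim that, almost surely,

$$W_N\le\bar x+\log\big(2\sqrt{N+1}\big)+\kappa+b+\xi+2\kappa\big(N'+12h\ell^*+n\mathbf 1_{\mathcal B}\big).\tag{19}$$

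If $\mathcal B$ occurs, or if $M\le\bar x/(2\kappa)+12h\ell^*$, this follows from $W_N\le2\kappa N+\xi$.

Otherwise, consider the time $t\le n$ of the $M$-th challenge in epoch $e^*$. Just before this play, $m=M-1\ge1$. Rule 1 did not apply, so $s\ge M^3/(\ell^*)^2$. Also $\log n\le2\bar x\le4\kappa M$. Since $\mathcal B$ fails,

$$\mu_1-\underline q\le2\sqrt{\frac{2\log n}s}\le\frac{6\ell^*\sqrt\kappa}M\le\frac\Delta2 .$$

The last step uses $M\ge12h\ell^*$ and $\sqrt\kappa\le h\Delta$. Hence $\underline q\ge\bar\mu$, and so $x(t,\underline q)\le\bar x$.

Rule 2 did not apply either, so $m\,\mathrm{kl}^+(\hat p_m,\underline q)\le\bar x+\log(2\sqrt m)$, with $\mathrm{kl}^+$ as in Lemma 3. That lemma and $\Delta\le\sqrt\kappa$ now give

$$\begin{aligned}W_{N-1}-W_{N'}&=m\big(\kappa+a(\mu_2-\hat p_m)\big)\\&\le\bar x+\log(2\sqrt m)+bm(\mu_1-\underline q)\\&\le\bar x+\log(2\sqrt m)+6h\kappa\ell^*.\end{aligned}$$

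Adding the bounds $W_{N'}\le2\kappa N'+\xi$ and $W_N-W_{N-1}\le\kappa+a\mu_2\le\kappa+b$ proves (19).

Put $y=\kappa(\mathbb EN+1)$ and take expectations in (19). Use (17), (18) and Jensen's inequality. Since $\kappa\ge2\Delta^2$, each of $1$, $\kappa$, $b$, $b^2/\kappa$ and $\log(1/\kappa)$ is at most $C\kappa h^2\Lambda$. We obtain

$$y\le\bar x+\tfrac12\log y+D,\qquad D=C\kappa h^2\Lambda .$$

By concavity, $\log y\le\log\bar x+(y-\bar x)/\bar x$. Since $\bar x\ge1$, it follows that

$$y-\bar x\le\Big(1+\frac1{\bar x}\Big)\Big(\tfrac12\log\bar x+D\Big)\le\tfrac12\log\bar x+1+2D.$$

Thus $\mathbb EN\le(\bar x+\frac12\log\bar x)/\kappa+Ch^2\Lambda$. Adding (16) and multiplying by $\Delta$ gives (3). $\square$

## Appendix E. Proof of Theorem 4

Constants depend only on $(q,\alpha,A,B)$, and $t$ is large. Write $z=z_t(q,\alpha')$. Label the arms in order of first play. Let $\theta_i=1$ if arm $i$ is optimal and $\theta_i=0$ otherwise, and let $X_i$ be its first reward.

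We use two joint laws of $p$, the types, and the history up to time $t$.

- Under $P$, the mean $p$ is uniform on $A$ and the policy runs on the instance $(\alpha,q,p)$.
- Under $Q$, the mean $p$ and the types have the same law, but every reward is Bernoulli$(q)$. So $p$, the types and the history are independent.

Let $Y_1,\dots,Y_{N_t}$ be the rewards from arms with $\theta_i=0$, in order. Let $f_p$ be the Bernoulli$(p)$ mass function, and put

$$W=\sum_{i\le N_t}\log\frac{f_p(Y_i)}{f_q(Y_i)}.$$

Then $dP/dQ=e^W$. Each summand is at most $\lambda:=\log\frac1{1-q}$.

Let $W'$ be the sum of the first $N_t\wedge L$ summands, and let $I$ denote the left side of (6). Optional stopping gives

$$\mathbb E_PW'=I\le\lambda B\log t,\qquad\mathbb E_Pe^{-W'}=1.\tag{20}$$

**Step 1: the hidden types.** Define

$$u_i=(1-\alpha')\Big(1+\frac\gamma4(\theta_i-\alpha)X_i\Big),\qquad U=\sum_{i\le K_t}\log u_i .$$

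Under $Q$, averaging over the types given the history yields

$$\mathbb E_Qe^U=\mathbb E_Q(1-\alpha')^{K_t}=z.\tag{21}$$

Under $P$, condition on $p$, the earlier types, and the history up to the decision to draw arm $i$. Then $(\theta_i-\alpha)X_i$ has mean $\alpha(1-\alpha)(q-p)\ge\gamma$. Since $(1+v)^{-1}\le1-v+2v^2$ for $|v|\le1/2$, the conditional mean of $1/u_i$ is at most

$$\frac{1-\gamma^2/4+\gamma^2/8}{1-\alpha'}=1 .$$

The running product of the $1/u_i$ is therefore a supermartingale, and

$$\mathbb E_Pe^{-U}\le1.\tag{22}$$

**Step 2: inferior arms are played often.** Let $m=\lfloor\log t/(4\lambda)\rfloor$. By the Cauchy–Schwarz inequality, (22) and (21),

$$P(N_t<m)^2\le\mathbb E_P\big[e^U\mathbf 1\{N_t<m\}\big]=\mathbb E_Q\big[e^{W+U}\mathbf 1\{N_t<m\}\big]\le e^{\lambda m}z\le t^{-1/4}.$$

**Step 3: the unknown inferior mean.** Let $\hat p$ be the average of $Y_1,\dots,Y_m$ if $N_t\ge m$, and let $\hat p=0$ otherwise. Put $V=m(\hat p-p)^2$. Under $P$, the stopped sum $\sum_{i\le m\wedge N_t}(Y_i-p)$ has second moment at most $m/4$. With Step 2, this gives

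$$\mathbb E_PV\le\tfrac14+mt^{-1/8}\le1.\tag{23}$$

Under $Q$, the pair $(U,\hat p)$ is independent of $p$. Also $\int_{\mathbb R}e^{-mv^2}dv\le2/\sqrt m$. Integrating over $p$ first and using (21), we get

$$\mathbb E_Pe^{-W+U-V}=\mathbb E_Qe^{U-V}\le\frac{2z}{|A|\sqrt m}.\tag{24}$$

**Step 4: conclusion.** Let $G=\{N_t\le L\}$. Markov's inequality gives $P(G)\ge1-B/\log t\ge1/2$. On $G$ we have $W=W'$.

The negative part of a real number $v$ is at most $e^{-v}$. So by (20) and (22), the negative parts of $W'$ and $U$ each have $P$-mean at most $1$. Together with (23), this gives

$$\mathbb E_P\big[(W-U+V)\mathbf 1_G\big]\le(I+1)+1+1=I+3.$$

Restrict the left side of (24) to $G$ and apply Jensen's inequality under $P(\cdot\mid G)$:

$$\frac{2z}{|A|\sqrt m}\ge P(G)\exp\Big(-\frac{I+3}{P(G)}\Big).$$

Take logarithms, and use $1/P(G)\le1+2B/\log t$ and $I\le\lambda B\log t$. This gives $\log(\sqrt m/z)\le I+C$. Since $m\ge c\log t$, inequality (6) follows. $\square$

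## Appendix F. Ancillary results

**Lemma 1.** *Let $\hat p_m$ be the average of the first $m$ terms of an i.i.d. Bernoulli$(\mu)$ sequence, with $\mu\in(0,1)$. For every $x\ge0$,*

$$\mathbb P\big(\exists\,m\ge1:\ m\,\mathrm{kl}(\hat p_m,\mu)\ge x+\log(2\sqrt m)\big)\le e^{-x}.$$

*Proof.* By Lemma 1 of [17], the Beta$(\frac12,\frac12)$ mixture of Bernoulli laws gives every binary string of length $m\ge1$ probability at least $1/(2\sqrt m)$ times its maximum Bernoulli likelihood. The likelihood ratio of this mixture against Bernoulli$(\mu)$ is therefore at least $e^{m\,\mathrm{kl}(\hat p_m,\mu)}/(2\sqrt m)$. This ratio is a non-negative martingale with mean one. By Ville's maximal inequality, it reaches $e^x$ with probability at most $e^{-x}$. $\square$

**Lemma 2 (Kingman [11]).** *Let $(Z_i)_{i\ge0}$ be a random walk with $Z_0=0$ whose i.i.d. increments have mean $-\kappa<0$ and finite variance $v$. Then $\mathbb E\sup_{i\ge0}Z_i\le v/(2\kappa)$.*

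**Lemma 3.** *Let $\mathrm{kl}^+(p,q)=\mathrm{kl}(p,q)\mathbf 1\{p<q\}$. Take either choice of $(\kappa,h)$ in Theorem 3, and put $b=h\Delta$. Then $2\Delta^2\le\kappa\le h\Delta^2$, and there is $a>0$ with $a\sqrt{\mu_2}\le b$ such that*

$$\mathrm{kl}^+(p,q)\ge\kappa+a(\mu_2-p)-b(\mu_1-q)\qquad\text{for all }p\in[0,1],\ q\in(0,1).$$

*Proof.* For $(\kappa,h)=(2\Delta^2,4)$, Pinsker's inequality and convexity give

$$\mathrm{kl}^+(p,q)\ge2\big((q-p)^+\big)^2\ge2\Delta^2+4\Delta(q-p-\Delta).$$

So we may take $a=b=4\Delta$.

For the other choice, the bounds on $\kappa$ are Pinsker's inequality and the bound of $\mathrm{kl}$ by the $\chi^2$-divergence. The function $\mathrm{kl}^+(p,q)=\inf_{q'\in[q,1]}\mathrm{kl}(p,q')$ is jointly convex, and it agrees with $\mathrm{kl}$ near $(\mu_2,\mu_1)$. Its tangent plane at that point is the stated affine function, with

$$a=\int_{\mu_2}^{\mu_1}\frac{du}{u(1-u)}\le\frac{\log(\mu_1/\mu_2)}{1-\mu_1}\le\frac{\Delta}{(1-\mu_1)\sqrt{\mu_1\mu_2}}\le\frac b{\sqrt{\mu_2}}.$$

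The middle inequality holds because the logarithmic mean is at least the geometric mean. $\square$
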